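# Common Encoders for Gaussian Two-Way Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the two sources of a Gaussian two-way relay channel (GTRC) need different encoders. The channel is real and full-duplex, with no direct link. The uplink gains are $1$ and $\sqrt g\ge1$, the downlink gains and noise variances are $1$, and every node has power $P$. Both sources must use the same encoder, without feedback. This encoder may depend on $g$, and the relay is unrestricted. We show that the gap to the cut-set bound vanishes as $P\to\infty$ if and only if $\sqrt g$ is an integer. For every $g\ge1$, a new nested lattice scheme has asymptotic gap at most $\frac12\log(1+1/g)$. Conversely, if $\sqrt g$ is transcendental or $g$ is a non-square integer, every scheme has asymptotic gap at least $c/(g\log^6 2g)$, where $c>0$ is an absolute constant. For non-integer gains sufficiently close to an integer, the gap has order exactly $1/g$.

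## I. Introduction

This paper concerns two nodes that exchange messages through a relay while running the same encoder. One may think of identical terminals served by an access point. The two uplink gains, $1$ and $\sqrt g$, are known when the code is designed, but a terminal is not told which link it occupies.

Lattice codes let the relay remove its noise without decoding either message. For equal gains, Wilson et al. [3] showed that one lattice code approaches the cut-set bound at high signal-to-noise ratio (SNR). Nam, Chung and Lee [4] extended this to unequal links, and Zhu and Gastpar [5] obtained further rates by rescaling the lattices. In these extensions, each source uses a code fitted to its own link.

Ghasemi-Goojani and Behroozi [1] compare the two designs. Their first scheme is compute-and-forward [2], in which, at equal rates, both sources run the same dithered encoder. Unless $\sqrt g$ is an integer, its rate stays bounded as the SNR grows. Their second scheme gives the sources different lattices and approaches the cut-set bound for every $g$. This comparison raises the question studied here: are two different encoders necessary, or could a better common encoder and a better relay do as well?

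Noisy network coding [6] comes within half a bit of the cut-set bound with identically distributed random codebooks. To our knowledge, this is the best previous guarantee for a common encoder at general gains. Niesen and Whiting [7] showed that the lattice implementation of compute-and-forward loses degrees of freedom for almost all gains, and that signal alignment recovers them. The degrees of freedom of interference channels also depend on the arithmetic of the gains [8]. These results concern the coefficient of $\log P$, whereas our question concerns the constant term.

We answer the question for the symmetric model of [1] with $g\ge1$. Our scheme moves each lattice codeword slightly, so that it arrives near the relay's lattice over either link. This lowers the asymptotic gap from half a bit to $\frac12\log(1+1/g)$. We then prove an outer bound for all common encoders without feedback and all relay operations. It shows that the gap is positive at every non-integer gain. It also shows that the gap of our scheme is optimal up to a polylogarithmic factor for almost all gains, and up to a constant factor sufficiently near integer gains.

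The correction in our encoder resembles distortion-compensated quantization [9]. The first step of the converse balances the information a relay discards against the noise it forwards, a theme of [10]. The later steps use analogues of the entropic sumset inequalities of Ruzsa and Tao [11], [12], the binary expansion of dilates as in Bukh [13], and a pigeonhole argument familiar from Bernoulli convolutions [14]. Sharp bounds on $|A+\lambda A|$ for sets of numbers are known [15], but they do not apply here, since the block length is unbounded and the relay need not decode any sum.

Section II gives the model and the lattice facts that we use. Section III presents the schemes, and Section IV proves the outer bound. Section V gives numerical values, and Section VI concludes.

## II. Preliminaries: Lattices and Channel Model

### A. Notation and Channel Model

Logarithms are natural unless bits are specified. Signals are vectors in $\mathbb R^n$. The letter $Z$, with or without an index, denotes a standard Gaussian vector, and different noise vectors are independent. We write $\lambda=\sqrt g$ and assume $g\ge1$. The symbol $c$ denotes a positive absolute constant.

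- **MAC phase:** Node $i\in\{1,2\}$ has a uniform message $W_i$ of rate $R$ and a dither $D_i$. These four variables are independent. The dithers have the same, arbitrary, distribution and are known to the relay and to both decoders. Node $i$ sends $X_i=f(W_i,D_i)$, with the same map $f$ at both nodes and $\mathbb E\|X_i\|^2\le nP$. The relay receives
$$Y_R=X_1+\lambda X_2+Z_R .$$

- **Broadcast phase:** The relay sends $X_R$, with $\mathbb E\|X_R\|^2\le nP$. Each symbol is an arbitrary function of the dithers and the relay's past observations. Node $i$ receives $Y_i=X_R+Z_i$ and estimates the other message from $(Y_i,W_i,D_1,D_2)$.

The map $f$ and the dither distribution may depend on $g$ and $P$. A dither may describe an entire random codebook, so independently drawn Gaussian codebooks are allowed.

Let $C(P,g)$ be the supremum of the rates achievable with vanishing average error probability. The cut-set bound is $C(P,g)\le\frac12\log(1+P)$. Define
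$$\underline\Delta(g)=\liminf_{P\to\infty}\Big[\tfrac12\log(1+P)-C(P,g)\Big],$$
and define $\overline\Delta(g)$ in the same way with $\limsup$. If two different encoders were allowed, both gaps would be zero [1], [4].

### B. Lattice Definitions

For a lattice $\Lambda\subset\mathbb R^n$, let $\mathcal V$ be its Voronoi region, and let $x\bmod\Lambda$ be $x$ minus its nearest lattice point. The second moment of $\Lambda$ is $\frac1n\mathbb E\|E\|^2$ for $E$ uniform on $\mathcal V$. A nested pair $\Lambda_c\subseteq\Lambda$ defines the codebook $\Lambda\cap\mathcal V_c$, where $\mathcal V_c$ is the Voronoi region of $\Lambda_c$.

**Lemma 1** (Crypto lemma [16]). *If $D$ is uniform on $\mathcal V$ and independent of $A$, then $[A+D]\bmod\Lambda$ is uniform on $\mathcal V$ and independent of $A$.*

The next lemma is a special case of the results of [17] on nested lattices that are good both for quantization and for semi norm-ergodic noise.

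**Lemma 2.** *For $P_c>v>0$, there is a sequence of pairs $\Lambda_c\subseteq\Lambda$ whose second moments tend to $P_c$ and $v$, whose rates tend to $\frac12\log(P_c/v)$, and which has the following property. If $E_1,E_2,Z$ are independent, $E_1,E_2$ are uniform on $\mathcal V$, and $1+(b_1^2+b_2^2)v<v$, then*
$$\Pr\{Z+b_1E_1+b_2E_2\notin\mathcal V\}\to0 .$$

## III. Nested Lattice Codes with a Common Encoder

### A. Relay Strategies

In both schemes, node $i$ maps its message to $V_i\in\Lambda\cap\mathcal V_c$ and forms
$$A_i=[V_i-D_i']\bmod\Lambda_c ,$$
where $D_i'$ is uniform on $\mathcal V_c$. Then $A_i$ is uniform on $\mathcal V_c$, and $A_i+D_i'\in\Lambda$.

*1) Scheme 1: Integer gains.* This is compute-and-forward [1], [2]. Node $i$ sends $A_i$. If $\lambda$ is an integer, then $Y_R+D_1'+\lambda D_2'=T+Z_R$, where
$$T=(A_1+D_1')+\lambda(A_2+D_2')\in\Lambda .$$
The relay can decode $T$ when $v>1$, which permits every rate below $\frac12\log P$. Given the dithers and either message, $T$ determines the other message.

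*2) Scheme 2: Arbitrary gains.* Let $\lambda>1$.

Encoding: Node $i$ uses a second, independent dither $D_i''$, uniform on $\mathcal V$. It computes $E_i=[\lambda A_i+D_i'']\bmod\Lambda$ and sends
$$X_i=A_i-\frac{\lambda}{1+g}E_i .$$
By Lemma 1, $E_i$ is uniform on $\mathcal V$ and independent of $A_i$. The transmit power therefore tends to $P_c+gv/(1+g)^2$.

Decoding: Put $B_i=\lambda A_i+D_i''-E_i\in\Lambda$. Since $\lambda X_2+D_2''=B_2+E_2/(1+g)$, the relay can form
$$Y_R+D_1'+D_2''=T+Z_R+\frac{E_2-\lambda E_1}{1+g},\qquad T=(A_1+D_1')+B_2\in\Lambda .$$
By Lemma 2, it can decode $T$ if $1+v/(1+g)<v$, that is, if $v>1+1/g$.

Given $T$, node 2 finds $A_1$ by subtraction. Node 1 finds $B_2$, and hence
$$\frac{B_2-D_2''}{\lambda}+D_2'=(A_2+D_2')-\frac{E_2}{\lambda}.$$
The vector $-E_2/\lambda$ lies in the interior of $\mathcal V$, so quantizing to $\Lambda$ recovers $A_2$ without error.

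### B. Broadcast Phase

Assign to each point of $\Lambda$ an independent codeword, uniform on the sphere of radius $\sqrt{nP}$. The relay sends the codeword of its estimate of $T$ during the next block. Given its own message and the dithers, each node has $e^{nR}$ distinct candidates for $T$. By the random coding theorem, it identifies the correct one if $R<\frac12\log(1+P)$. The rate lost to the one-block delay vanishes over many blocks.

**Theorem 1.** *For $g\ge1$ and $P>1/(1+g)$,*
$$C(P,g)\ge\frac12\log\left[\frac{g}{1+g}\Big(P-\frac1{1+g}\Big)\right].$$
*Hence $\overline\Delta(g)\le\frac12\log(1+1/g)\le 1/(2g)$. If $\sqrt g$ is an integer, then $\overline\Delta(g)=0$.*

*Proof.* Scheme 1 covers integer gains, including $g=1$. Otherwise use Scheme 2 with $v\downarrow1+1/g$ and $P_c\uparrow P-1/(1+g)$. There is nothing to prove if the resulting rate is not positive. ∎

## IV. Outer Bound

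Fix $g$ and a number $\delta>\underline\Delta(g)$. Write $X=X_1$, $X'=X_2$ and $S=X+\lambda X'$. Every copy of a codeword used below has its own independent dither, and **all information quantities are conditioned on the dithers**.

By Fano's inequality, there is a sequence of codes with $P\to\infty$ for which
$$I(X;Y_2\mid X')\ge\frac n2\log P-n\delta. \tag{1}$$
The notation $o(n)$ refers to this sequence. Put $\ell=\frac n2\log(2\pi eP)$. The power constraint gives
$$h(X+sZ)\le\ell+o(n)\qquad\text{whenever } s^2=o(P). \tag{2}$$

We first show that a small gap forces $S$ to be nearly discrete below the noise level. We then use this property repeatedly, along the powers of $\lambda$.

### A. Consequences of a Small Gap

**Lemma 3.** *Fix $0<\epsilon\le1$ and $\sigma>0$, and let $G\sim\mathcal N(0,\sigma^2I)$ be independent of the other variables. Then*
$$\ell+n\log\epsilon-n\delta\le h(X+\epsilon Z)\le h(S+\epsilon Z\mid X'+G)\le\ell+n\log\epsilon+\frac{13n\delta}{\epsilon^2}+o(n). \tag{3}$$
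*In particular,*
$$I(X';S+\epsilon Z\mid X'+G)\le14n\delta/\epsilon^2+o(n). \tag{4}$$

*Proof.* The first inequality in (3) follows from (1), because
$$I(X;X+\epsilon Z)\ge I(X;Y_R\mid X')\ge I(X;Y_2\mid X').$$
The second follows by conditioning further on $X'$. For the third, we first apply the entropy power inequality in its linear form, which can be averaged over the dithers. Applied to two copies of $X+Z$, it gives
$$h(S+sZ)\ge\ell+\frac n2\log(1+g)-n\delta\qquad\text{for } s^2\ge1+g. \tag{5}$$

a) *The relay forwards little noise and discards little information.* Let $Y_c=Y_R+P^{1/4}Z$ and $U=(Y_2,Y_c)$. Then $(X,X')-S-Y_R-U$ is a Markov chain. We have $I(Y_R;Y_2)\le\frac n2\log(1+P)$ and $I(S;Y_2)\ge I(X;Y_2\mid X')$. So (1) gives $I(Y_R;Y_2\mid S)\le n\delta+o(n)$. Also $I(Y_R;Y_c\mid S)=o(n)$. Since $Y_2$ and $Y_c$ are independent given $Y_R$,
$$I(Y_R;U\mid S)\le n\delta+o(n).$$

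By (2) and (5), $I(X';Y_c)\ge\frac n2\log(1+g)-n\delta-o(n)$. Moreover,
$$I(S;U)\ge I(X';Y_c)+I(X;Y_2\mid X'),\qquad I(S;Y_R)\le\tfrac n2\log\big(1+(1+g)P\big).$$
It follows that
$$I(S;Y_R\mid U)=I(S;Y_R)-I(S;U)\le2n\delta+o(n).$$

b) *The sum can be estimated accurately.* Draw $\tilde S$ from the conditional law of $S$ given $Y_R$, conditionally independently of $(S,U)$. Then $(\tilde S,Y_R,U)$ has the law of $(S,Y_R,U)$, and
$$\begin{aligned}I(Z_R;S,\tilde S)=I(Y_R;\tilde S\mid S)&\le I(Y_R;U\mid S)+H(\tilde S\mid U)-H(\tilde S\mid Y_R)\\&=I(Y_R;U\mid S)+I(S;Y_R\mid U)\le3n\delta+o(n).\end{aligned}$$

Let $M$ be the conditional mean of $Z_R$ given $S$, $\tilde S$ and the dithers. The divergence of a law from the standard Gaussian is at least half the squared norm of its mean. Hence $\mathbb E\|M\|^2\le6n\delta+o(n)$.

Expanding the identity $\mathbb E\|Y_R-\tilde S\|^2=\mathbb E\|Z_R\|^2$ gives $\mathbb E\|S-\tilde S\|^2=2\mathbb E\langle M,\tilde S-S\rangle$. By the Cauchy–Schwarz inequality,
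$$\mathbb E\|S-\tilde S\|^2\le24n\delta+o(n).$$

c) *Conclusion.* For a fresh noise vector $Z$,
$$I(S;S+\epsilon Z)\le I(S;\tilde S)+I(S;S+\epsilon Z\mid\tilde S)\le I(S;Y_R)+\frac{\mathbb E\|S-\tilde S\|^2}{2\epsilon^2}.$$
Thus
$$h(S+\epsilon Z)\le\ell+n\log\epsilon+\tfrac n2\log(1+g)+12n\delta/\epsilon^2+o(n).$$
With $s^2=1+g$, data processing together with (2) and (5) gives
$$I(X'+G;S+\epsilon Z)\ge h(S+sZ)-h(X-\lambda G+sZ)\ge\tfrac n2\log(1+g)-n\delta-o(n).$$
Subtracting proves the last inequality in (3). The left side of (4) is the difference of the two middle terms of (3). ∎

### B. Codewords as Noise

We now use independent codewords as the noise in auxiliary channels. If the codebook were a large piece of a lattice, such a channel would reveal a noisy version of its input modulo that lattice.

**Definition 1.** For $\beta\in\mathbb R$ and $0<\epsilon\le1$, the *probe* $(\beta,\epsilon)$ is the channel
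$$x\mapsto\beta x+X+\epsilon Z,$$
with a fresh codeword $X$ and fresh noise $Z$. A *family* $\mathcal A$ is a finite list of independent probes, and $\mathcal A(x)$ is the list of their outputs. The family $\beta\mathcal A$ has all its coefficients multiplied by $\beta$. Each occurrence of a family in a list uses fresh codewords and noise. For $G\sim\mathcal N(0,\sigma^2I)$, set
$$\Phi(\mathcal A)=\lim_{\sigma\to\infty}\ \lim\ \frac1nI\big(G;\mathcal A(G)\big),\qquad\Phi(\mathcal A\mid\mathcal B)=\Phi(\mathcal A,\mathcal B)-\Phi(\mathcal B).$$
The inner limit is over the sequence of codes. We take it along a fixed free ultrafilter, so that every bounded sequence converges.

A known shift of the input can be subtracted from all outputs. Hence the mutual information is nondecreasing in $\sigma$, and the outer limit exists. The outputs are independent given $G$, so $\Phi(\mathcal A\mid\mathcal B)$ is nonnegative and does not increase when probes are added to $\mathcal B$. By (2) and (3),
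$$\Phi\big((\beta,\epsilon)\big)\le\log(1/\epsilon)+\delta, \tag{6}$$
so $\Phi$ is finite. Finally, $\Phi(\beta\mathcal A)=\Phi(\mathcal A)$ for every $\beta\ne0$.

**Lemma 4.** *For all families, both choices of sign, and all real $\beta_1,\dots,\beta_m$,*
$$\Phi(\pm\mathcal A\mid\mathcal B)\le\Phi(\mathcal A\mid\mathcal C)+\Phi(\mathcal C\mid\mathcal B), \tag{7}$$
$$\Phi\big((\beta_1+\dots+\beta_m)\,\mathcal C\mid\mathcal A_1,\dots,\mathcal A_m\big)\le\sum_{i=1}^m\Phi(\beta_i\mathcal C\mid\mathcal A_i). \tag{8}$$

*Proof.* Let $G_1,G_2,\dots$ be independent copies of $G$. With the plus sign, (7) follows from the chain rule. For the minus sign, put $O=(\mathcal A(G_1),\mathcal B(G_2),\mathcal C(G_1+G_2))$. Then
$$I(G_1+G_2;O)+I(G_2-G_1;O\mid G_1+G_2)=I(G_1,G_2;O)\le I(G_1;O\mid G_2)+I(G_2;O\mid G_1).$$
The vectors $G_1+G_2$ and $G_2-G_1$ are independent. In the limit, the left side is therefore at least $\Phi(\mathcal C)+\Phi(-\mathcal A,\mathcal B)$. The right side tends to $\Phi(\mathcal A,\mathcal C)+\Phi(\mathcal B,\mathcal C)$. This proves (7).

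For (8), put $O_i=\mathcal A_i(G_i)$ and $V=\mathcal C(\sum_i\beta_iG_i)$. The $G_i$ remain independent given $O_1^m$, so
$$I(G_1^m;V\mid O_1^m)\le\sum_iI\big(G_i;V\mid O_1^m,(G_j)_{j\ne i}\big).$$
After normalization, this sum tends to the right side of (8). The left side does not increase if we also condition on all the differences $G_i-\bar G$, where $\bar G$ is the average of the $G_i$. These differences are independent of $\bar G$. Subtracting them from the outputs gives, in the limit, the left side of (8). ∎

The next lemma shows that probes at well-separated scales give nearly additive information.

**Lemma 5.** *Let $\mathcal A$ consist of probes $(\beta_i,\epsilon_i)$ with $0<|\beta_1|\le\dots\le|\beta_N|$, and put $\beta_{N+1}=\infty$. Then*
$$\Phi(\mathcal A)\ge\sum_{i=1}^N\left[-\frac12\log\Big(\epsilon_i^2+\frac{\beta_i^2}{\beta_{i+1}^2}\Big)-\frac{14\delta}{\epsilon_i^2}\right]. \tag{9}$$

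*Proof.* Take $G=G_1+\dots+G_N$, with independent Gaussian terms such that $G_i+\dots+G_N$ has variance $\beta_i^{-2}$ per coordinate. Let $O_i$ be the output of probe $i$, and put $s_i^2=\epsilon_i^2+\beta_i^2/\beta_{i+1}^2$. Then
$$I(G;\mathcal A(G))\ge\sum_iI(G_i;O_i\mid G_1^{i-1})=\sum_i\Big[h\big(X+\sqrt{1+\epsilon_i^2}\,Z\big)-h(X+s_iZ)\Big].$$
The first entropy in each term is at least $\ell-n\delta$. The second is at most $\ell+n\log s_i+13n\delta/\epsilon_i^2+o(n)$, by (3) if $s_i\le1$ and by (2) otherwise. ∎

Along the powers of $\mu=-\lambda$, there is a nearly matching upper bound.

**Lemma 6.** *Let $\mathcal A$ consist of probes $(1,\epsilon_i)$, and put $\tau=\sum_i\epsilon_i^{-2}$. For $0<\epsilon\le1$,*
$$\Phi\big(\mu\mathcal A\mid(1,\epsilon)\big)\le\tfrac12\log(1+g\epsilon^2\tau)+14\delta\tau. \tag{10}$$
*If $\Omega$ consists of the probes $(\mu^j,\epsilon)$, $0\le j\le J$, then*
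$$\Phi(\Omega,\mu\mathcal A,\dots,\mu^J\mathcal A)\le\log\frac1\epsilon+\delta+J\Big[\log\lambda+\frac1{2g}+\frac{\epsilon^2\tau}2+14\delta(\tau+\epsilon^{-2})\Big]. \tag{11}$$

*Proof.* Let $O=G+X'+\epsilon Z$ be the output of $(1,\epsilon)$. Adding $\lambda O$ to the $i$th output of $\mu\mathcal A$ gives
$$F_i=X^{(i)}+\lambda X'+\epsilon_iZ^{(i)}+\lambda\epsilon Z .$$
Write $F=(F_i)_i$. Since $G$ is a function of $(O,X',Z)$,
$$I(G;F\mid O)\le I(X';Z\mid O)+I(X';F\mid O,Z)+I(Z;F\mid O,X').$$
The first term is at most $I(Z;G+\epsilon Z)=\frac n2\log(1+\epsilon^2/\sigma^2)$, which disappears as $\sigma\to\infty$. By conditional independence and (4), the second is at most
$$\sum_iI\big(X';X^{(i)}+\lambda X'+\epsilon_iZ^{(i)}\mid X'+G\big)\le14n\delta\tau+o(n).$$
Revealing the codewords $X^{(i)}$ bounds the third by $\frac n2\log(1+g\epsilon^2\tau)$. This proves (10).

For (11), group the probes by their coefficient $\mu^j$ and use the chain rule. Bound level $0$ by (6). At level $j\ge1$, keep only $(\mu^{j-1},\epsilon)$ in the conditioning, and apply (10) with $\tau+\epsilon^{-2}$ in place of $\tau$. ∎

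The common encoder is essential in (11). The codeword in the probe $(\mu^j,\epsilon)$ plays the role of node 1 at level $j$ and the role of node 2 at level $j+1$.

### C. Calculating the Gap

If $\lambda$ is not an integer, some integer polynomial takes a small nonzero value at $\lambda$. The following theorem turns any such polynomial into an outer bound.

**Theorem 2.** *Let $a_1,\dots,a_J$ be integers, and put*
$$\alpha=\sum_{j=1}^Ja_j\lambda^j,\qquad L=\sum_{j=1}^J|a_j|,\qquad\rho=e^{-4-J/(2g)}.$$
*If $0<|\alpha|\le\rho$, then*
$$\underline\Delta(g)\ge\frac{\rho^2}{6000\,J^2L^2\log^2(L/\rho)}. \tag{12}$$

*Proof.* Since $0<|\alpha|<1$, comparing the leading term with the others gives $L\ge\lambda$. Set
$$x=\log(L/\rho),\qquad r=\lceil8Lx\rceil\le9Lx,\qquad k=r^2,\qquad\tau=k/\rho^2,\qquad\epsilon^2=1/(J\tau).$$
Suppose, for a contradiction, that $71J^2\tau\delta\le1$.

Let $\mathcal W_\beta^m$ denote $m$ copies of the probe $(\beta,\rho)$, and omit $m$ when it is $1$. Let $\mathcal B=(\mathcal W_\mu^k,\dots,\mathcal W_{\mu^J}^k)$, and let $\Omega$ be as in Lemma 6.

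a) *The probe $\mathcal W_\alpha$ adds little to $\mathcal B$.* The function $\phi(m)=\Phi(\mathcal W_1^m)$ is nondecreasing and concave, with $\phi(0)=0$. Applying (6) and (10) with the probe $(1,1)$ gives
$$\phi(k)\le15\tau\delta+\tfrac12\log(1+g\tau)\le1+\log(Lr/\rho)\le3x .$$
For a positive integer $a$, inequality (8) and concavity give
$$\Phi(\mathcal W_a\mid\mathcal W_1^{ar})\le a\,[\phi(r+1)-\phi(r)]\le a\phi(k)/r,$$
$$\Phi(\mathcal W_1^{ar}\mid\mathcal W_1^k)=\phi(k+ar)-\phi(k)\le a\phi(k)/r.$$
By (7), $\Phi(\mathcal W_{\pm a}\mid\mathcal W_1^k)\le2a\phi(k)/r$. Now write $\alpha=\sum_j(-1)^ja_j\mu^j$. Scale invariance and (8) yield
$$\Phi(\mathcal W_\alpha\mid\mathcal B)\le2L\phi(k)/r\le1 .$$
Together with (11), this gives
$$\Phi(\mathcal W_\alpha,\Omega)\le\Phi(\Omega,\mathcal B)+1\le\log\frac1\epsilon+J\log\lambda+\frac J{2g}+\frac32+29J^2\tau\delta. \tag{13}$$

b) *The probe $\mathcal W_\alpha$ observes a new scale.* Apply Lemma 5 to the coefficients $\alpha,1,\mu,\dots,\mu^J$. We have $\rho^2+\alpha^2\le2\rho^2$, $Jg\epsilon^2\le\rho^2$ and $J+2\le3J$. Hence
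$$\Phi(\mathcal W_\alpha,\Omega)\ge\log\frac1\rho+\log\frac1\epsilon+J\log\lambda-\frac12-42J^2\tau\delta. \tag{14}$$

Comparing (13) and (14) gives $71J^2\tau\delta\ge2$, a contradiction. Thus $\delta>\rho^2/(71J^2r^2)$ for every $\delta>\underline\Delta(g)$, which proves (12). ∎

*1) Gap for non-integer gains*

**Theorem 3.** *Let $g\ge1$, and suppose that $\sqrt g$ is not an integer. Then*
$$\underline\Delta(g)\ge\frac{c}{g^2\log^6(2g)}. \tag{15}$$
*If, in addition, $\sqrt g$ is transcendental or $g$ is an integer, then*
$$\underline\Delta(g)\ge\frac{c}{g\log^6(2g)}. \tag{16}$$

*Proof.* In each case we find a polynomial with $J=O(\log2g)$ and $0<|\alpha|\le e^{-4-J/2}\le\rho$. For such $J$, $\rho$ is bounded below by an absolute constant. By Theorem 2, it then suffices to have $L=O(gJ)$ for (15) and $L=O(\lambda J)$ for (16).

By Dirichlet's approximation theorem, there are coprime integers $p,q$ with $1\le q\le\lceil e^5\lambda\rceil$ and $|q\lambda-p|\le e^{-5}/\lambda$. In particular, $p+q=O(g)$.

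a) If $q\lambda\ne p$, take $J=2$ and $\alpha=q\lambda^2-p\lambda$.

b) If $q\lambda=p$, then $q\ge2$. Choose $J=O(\log2g)$ with $\lambda2^{1-J}\le e^{-4-J/2}$. Since $p^{J-1}$ and $q^{J-1}$ are coprime, some integer polynomial $b$ of degree at most $J-1$ has $b(\lambda)=q^{1-J}$. Write
$$b(t)=q^{1-J}+(qt-p)u(t)$$
with $u$ real, and round the coefficients of $u$ to obtain an integer polynomial $\hat u$. The polynomial $t\,[b(t)-(qt-p)\hat u(t)]$ has value $\lambda q^{1-J}$ at $\lambda$. Its coefficients are integers of absolute value at most $p+1$. This completes the proof of (15).

c) For (16), let $K=\lceil4\lambda\rceil\le5\lambda$, and consider the sums $\sum_{j=1}^Jb_j\lambda^j$ with $b_j\in\{0,\dots,K\}$. They are distinct if $\lambda$ is transcendental. They are also distinct if $g>25$ is a non-square integer, because the lowest nonzero coefficient of a nonzero multiple of $t^2-g$ in $\mathbb Z[t]$ is divisible by $g>K$. For $g\le25$, (16) follows from (15).

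These $(K+1)^J$ sums lie in $[0,JK\lambda^J]$. Two of them therefore have a difference $\alpha$ with $0<|\alpha|\le5\lambda J4^{-J}$ and $L\le5\lambda J$. A suitable $J=O(\log2g)$ makes $|\alpha|\le e^{-4-J/2}$. ∎

*2) Gap near integer gains*

**Theorem 4.** *Let $g\ge1$ and $N=\lceil500\log\lambda\rceil$. If $\lambda$ is not an integer and $|\lambda-m|\le\lambda^{-N}$ for some integer $m$, then $\underline\Delta(g)\ge c/g$.*

*Proof.* By (15), we may assume $\lambda\ge10$. Suppose that $g\delta\le10^{-9}$. Let $\mathcal C$ consist of the probes $(\mu^j,1/(10\lambda))$, $1\le j\le N$, and put $d(\beta)=\Phi(\beta\mathcal C\mid\mathcal C)$.

Let $\theta=m+\mu$, so that $0<|\theta|\le\lambda^{-N}$. When the coefficients of $(\theta\mathcal C,\mathcal C)$ are ordered by size, each is at least $\lambda$ times the previous one in absolute value. Lemma 5 gives
$$\Phi(\mathcal C)\ge N(\log\lambda-0.01),\qquad\Phi(\theta\mathcal C,\mathcal C)\ge2N(\log\lambda-0.01).$$

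Next apply (11) with $J=N+1$ and $\epsilon=1/(200\lambda)$, taking $\mathcal A$ to be two copies of $(1,1/(10\lambda))$, so that $\tau=200g$. The resulting family contains both $(\mathcal C,\mathcal C)$ and $(\mu\mathcal C,\mathcal C)$, and its value of $\Phi$ is at most
$$\log(200\lambda)+\delta+(N+1)(\log\lambda+0.01)\le N(\log\lambda+0.02).$$
With $\kappa=0.03N$, we conclude that
$$d(1)\le\kappa,\qquad d(\mu)\le\kappa,\qquad d(\theta)\ge N(\log\lambda-0.04). \tag{17}$$

For nonzero $\beta$ and $\beta'$, Lemma 4 and scale invariance give
$$d(\beta\beta')\le d(\beta)+d(\beta'),\qquad d(\beta+\beta')\le d(\beta)+d(\beta')+d(1).$$
So $d(2)\le3\kappa$, and for positive integers $a$ we have $d(2a)\le d(a)+3\kappa$ and $d(a+1)\le d(a)+2\kappa$. Following the binary expansion of $m\le2\lambda$, and then adding $\mu$, we obtain
$$d(\theta)\le\kappa(3+5\log_2m)\le N(0.24+0.22\log\lambda).$$
This contradicts (17). Hence $\underline\Delta(g)\ge10^{-9}/g$ when $\lambda\ge10$. ∎

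Combining Theorems 1, 3 and 4 gives the following.

**Corollary 1.** *Let $g\ge1$. With a common encoder that does not use feedback, $C(P,g)=\frac12\log(1+P)-o(1)$ as $P\to\infty$ if and only if $\sqrt g$ is an integer. Moreover, every square $m^2\ge1$ has a neighborhood in which*
$$\frac cg\le\underline\Delta(g)\le\overline\Delta(g)\le\frac1{2g}\qquad\text{for all } g\ge1 \text{ with } g\ne m^2 .$$

## V. Discussion and Numerical Results

Table I compares the schemes at $P=1000$, and includes the gains $g=3$ and $g=10$ studied in [1]. Its first row is the compute-and-forward rate of [1],
$$\frac12\log\frac{1+(1+g)P}{1+a^2+(\lambda-a)^2P},$$
where $a$ is the integer nearest to $\lambda$. That scheme loses an unbounded amount as $P$ grows, while the loss of Scheme 2 tends to the value in the last row.

**Table I.** Rates and gaps in bits. The cut-set bound at $P=1000$ is $4.98$.

| Gain $g$ | 2 | 3 | 10 | 50 |
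|---|---|---|---|---|
| Compute-and-forward rate | 2.06 | 2.85 | 4.12 | 4.93 |
| Rate of Theorem 1 | 4.69 | 4.78 | 4.91 | 4.97 |
| Asymptotic gap of Scheme 2 | 0.292 | 0.208 | 0.069 | 0.014 |

The constants in our outer bounds are small. The bounds establish that the gap is positive and constrain its dependence on $g$, but they are not useful as numerical estimates. They also use the equality between the downlink SNR and the weaker uplink SNR, in part a) of the proof of Lemma 3. They do not cover a stronger downlink.

We have not determined the exact gap at any non-integer gain. It remains open whether the logarithmic factor in (16) can be removed, and whether a lower bound of order $1/g$ holds for all non-integer algebraic gains.

## VI. Conclusion

We studied the symmetric GTRC with $g\ge1$ when both sources use the same encoder without feedback. Unless $\sqrt g$ is an integer, two different encoders, as in [1], are necessary to approach the cut-set bound at high SNR, whatever the relay does. A nested lattice code with a small correction limits the asymptotic cost of a common encoder to $\frac12\log(1+1/g)$. This cost is optimal up to a polylogarithmic factor for almost all gains, and up to a constant factor at non-integer gains sufficiently close to an integer.
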